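# A direct proof of the metric characterization of generalized well-posedness for parametric strong vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang proved that a parametric strong vector quasi-equilibrium problem is well-posed in the generalized sense exactly when its approximate solution sets are nonempty and their Kuratowski measure of noncompactness tends to zero. They work in a complete metric space, with continuous data, closed constraint sets and finite dimensional parameters. In this article, we prove their theorem from the definitions, using a separated sequence in one direction and a diagonal subsequence in the other. The proof needs neither the Hausdorff metric, nor Kuratowski's intersection theorem, nor closedness of the approximate solution sets. It allows arbitrary metric parameter spaces, and the cone mapping need only be upper semicontinuous. We also reprove the two continuity characterizations of Li and Wang, and specialize the results to quasi-variational inequalities and quasi-optimization.

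**Mathematics subject classification:** 49K40; 90C31.

**Keywords:** strong vector quasi-equilibrium problem, generalized well-posedness, approximating sequence, measure of noncompactness

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to minimization problems, variational inequalities and fixed point problems. In its strong vector version, the values of a bifunction must belong to an ordering cone, which may have empty interior.

Well-posedness asks whether approximate solutions approach exact ones. Tykhonov [2] formulated it for minimization problems with a single solution. Furi and Vignoli [3] allowed several solutions, and criteria in terms of the noncompactness of approximate solution sets go back to their work. Metric criteria were later obtained for equilibrium problems by Fang et al. [4], for bilevel problems by Anh et al. [5], and for split problems by Dey et al. [6]. For parametric strong vector quasi-equilibrium problems, the criterion is due to Li and Wang [7, Theorem 3.4]. This is the theorem whose proof we simplify.

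The proof in [7] passes through the Hausdorff metric $H$. For necessity, it shows that the solution set is compact and is the Hausdorff limit of the approximate solution sets. It then applies the inequality $\mu(A)\le 2H(A,B)+\mu(B)$ for the Kuratowski measure $\mu$. For sufficiency, one lemma shows that the approximate solution sets are closed, and this is where finite dimension is used. A second lemma identifies their intersection. Kuratowski's intersection theorem [8, p. 412] then gives compactness and Hausdorff convergence, and a convergent subsequence is found by taking nearest points in the solution set. The more recent proof of [6, Theorem 3.10] follows the same plan.

We work with the approximating sequences themselves. If the measure does not tend to zero, we choose an approximating sequence whose terms stay apart. If it does tend to zero, the pigeonhole principle gives every approximating sequence a Cauchy subsequence. By completeness and the continuity assumptions, this subsequence converges to a solution. Of the steps listed above, only this passage to the limit remains, and it is made once instead of once in each lemma.

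Both devices are classical. They are the two halves of the textbook argument relating total boundedness to sequential compactness (see the proofs of [9, Theorems 28.2 and 45.1]), and the diagonal argument also underlies Kuratowski's theorem. A direct Cauchy argument is customary when the diameters of the approximate solution sets tend to zero (e.g., [6, Theorem 3.6]). The general setting for compactness of a decreasing family of sets is the theory of compactoid filters [10,11]. Our contribution is to show that the two elementary devices suffice for the theorem of Li and Wang, and make its dimension assumption unnecessary.

Section 2 fixes the notation. Section 3.1 reproves the continuity characterizations [7, Theorems 3.1 and 3.2]. The main result, Theorem 3.3, is proved in Section 3.2 and does not depend on Section 3.1. Section 4 treats two special cases.

## 2 Preliminaries

We use the setting of [7]. The set $X$ is nonempty and closed in a metric space $(E,d)$, and $Y$ is a Hausdorff topological vector space. The parameters range over nonempty metric spaces $\Lambda$ and $P$. Closed balls are written $B(a,r)$, and $R^+=[0,\infty)$. The data are:

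- a mapping $f:P\times X\times X\to Y$;
- a constraint mapping $K:\Lambda\times X\to 2^X$;
- a mapping $C:\Lambda\times X\to 2^Y$ whose values are nonempty closed convex cones;
- a continuous mapping $e:X\to Y$ with $e(x)\in C(\lambda,x)$ for all $\lambda$ and $x$.

For $(\lambda,p,\varepsilon)\in\Lambda\times P\times R^+$, put

$$\Pi(\lambda,p,\varepsilon)=\{x\in X: x\in K(\lambda,x),\ \ f(p,x,y)+\varepsilon e(x)\in C(\lambda,x)\ \ \forall y\in K(\lambda,x)\}.$$

The parametric strong vector quasi-equilibrium problem (PSVQEP) asks, for each $(\lambda,p)$, for a point of $S(\lambda,p)=\Pi(\lambda,p,0)$. Its approximate solution sets are

$$\Omega_{\lambda,p}(\delta,\varepsilon)=\bigcup_{\lambda'\in B(\lambda,\delta),\ p'\in B(p,\delta)}\Pi(\lambda',p',\varepsilon),\qquad \delta,\varepsilon\ge0.$$

Since $e(x)$ belongs to the convex cone $C(\lambda,x)$, the set $\Pi(\lambda,p,\varepsilon)$ increases with $\varepsilon$. Hence $\Omega_{\lambda,p}(\delta,\varepsilon)$ increases with both $\delta$ and $\varepsilon$.

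**Definition 2.1** [7]. A sequence $\{x_n\}$ is *approximating* at $(\lambda,p)$ if $x_n\in\Pi(\lambda_n,p_n,\varepsilon_n)$ for some sequence $(\lambda_n,p_n,\varepsilon_n)\to(\lambda,p,0)$ in $\Lambda\times P\times R^+$.

**Remark 2.1.** In [7, Definition 2.1], the arguments of $K$ and $C$ are misprinted as $(\lambda_n,p_n)$. We read them as $(\lambda_n,x_n)$, as the proofs in [7] do.

**Definition 2.2** [7]. We call (PSVQEP) *well-posed in the generalized sense* if, at each $(\lambda,p)$, the set $S(\lambda,p)$ is nonempty and every approximating sequence has a subsequence with limit in $S(\lambda,p)$. We call it *well-posed* if, at each $(\lambda,p)$, there is exactly one solution and every approximating sequence converges to it.

**Definition 2.3** [8]. The *Kuratowski measure* $\mu(A)\in[0,\infty]$ of $A\subseteq E$ is the infimum of those $r>0$ for which finitely many sets of diameter less than $r$ cover $A$.

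**Definition 2.4.** A set-valued mapping $T$ between topological spaces is *upper semicontinuous* (u.s.c.) at $u$ if every open set containing $T(u)$ contains $T(u')$ for all $u'$ near $u$. It is *lower semicontinuous* (l.s.c.) at $u$ if every open set meeting $T(u)$ meets $T(u')$ for all $u'$ near $u$. It is *continuous* if it has both properties at every point.

We recall two standard consequences of this definition, with their proofs. The first applies to both $X$ and $Y$, since metric spaces and topological vector spaces are regular.

**Lemma 2.1.** Let $T:U\to2^Z$, and let $u_n\to u$ in $U$.

- (i) Suppose that $Z$ is regular, $T$ is u.s.c. at $u$, and $T(u)$ is closed. If $z_n\in T(u_n)$ and $z_n\to z$, then $z\in T(u)$.
- (ii) Suppose that $Z$ is metric, $T$ is l.s.c. at $u$, and every $T(u_n)$ is nonempty. Then each $z\in T(u)$ is the limit of a sequence $z_n\in T(u_n)$.

*Proof.* (i) Otherwise $z$ and $T(u)$ have disjoint open neighborhoods, and $z_n$ lies in both for large $n$.

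(ii) Each open ball about $z$ meets $T(u_n)$ for large $n$, so $d(z,T(u_n))\to0$. Take $z_n\in T(u_n)$ with $d(z,z_n)<d(z,T(u_n))+1/n$. ∎

## 3 Well-posedness for (PSVQEP)

In each proof we fix $(\lambda,p)$ and write

$$S=S(\lambda,p),\qquad \Omega_n=\Omega_{\lambda,p}(1/n,1/n).$$

Thus $\Omega_1\supseteq\Omega_2\supseteq\cdots\supseteq S$. These sets are related to approximating sequences in two ways.

- **(A)** If $x_n\in\Omega_n$ for every $n$, then $\{x_n\}$ is approximating.
- **(B)** If $\{x_n\}$ is approximating, then for each $m$ we have $x_n\in\Omega_m$ for all large $n$.

In (A), we have $x_n\in\Pi(\lambda_n,p_n,1/n)$ with $\lambda_n,p_n$ within $1/n$ of $\lambda,p$. In (B), the numbers $d(\lambda_n,\lambda)$, $d(p_n,p)$ and $\varepsilon_n$ are eventually at most $1/m$, and $\Pi$ increases with $\varepsilon$.

### 3.1 Continuity characterization

The results of this subsection need no assumptions beyond those of Section 2. The set $\Omega_m$ is the image under $\Pi$ of $B(\lambda,1/m)\times B(p,1/m)\times[0,1/m]$. Therefore $\Pi$ is u.s.c. at $(\lambda,p,0)$ exactly when

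$$\text{every open set containing } S \text{ contains some } \Omega_m. \tag{3.1}$$

**Theorem 3.1** [7, Theorem 3.1]. Well-posedness of (PSVQEP) in the generalized sense is equivalent to the following condition: at each $(\lambda,p)$, the set $S(\lambda,p)$ is nonempty and compact, and $\Pi$ is u.s.c. at $(\lambda,p,0)$.

*Proof.* Assume well-posedness in the generalized sense. Then $S\ne\emptyset$. By (A), every sequence in $S$ is approximating, so $S$ is compact. If an open set $V\supseteq S$ contained no $\Omega_n$, then points $x_n\in\Omega_n\setminus V$ would form an approximating sequence with no cluster point in $S$. Hence (3.1) holds.

Conversely, let $S$ be nonempty and compact, and assume (3.1). Suppose that an approximating sequence $\{x_n\}$ has no cluster point in $S$. Then each point of $S$ has an open neighborhood containing $x_n$ for only finitely many $n$. Finitely many of these neighborhoods cover $S$, and their union contains some $\Omega_m$. This contradicts (B). ∎

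**Theorem 3.2** [7, Theorem 3.2]. Well-posedness of (PSVQEP) is equivalent to the following condition: at each $(\lambda,p)$, the set $S(\lambda,p)$ is a singleton, and $\Pi$ is u.s.c. at $(\lambda,p,0)$.

*Proof.* Theorem 3.1 gives necessity. If $S=\{x\}$, then (3.1) and (B) show that every approximating sequence converges to $x$. ∎

### 3.2 Metric characterization

We now prove the main result. The parameter spaces $\Lambda$ and $P$ are arbitrary metric spaces.

**Theorem 3.3.** Let $E$ be complete. Assume that

- (i) $K$ is continuous and has closed values;
- (ii) $C$ is u.s.c.;
- (iii) $f$ is continuous.

Then (PSVQEP) is well-posed in the generalized sense exactly when, at each $(\lambda,p)\in\Lambda\times P$,

$$\Omega_{\lambda,p}(\delta,\varepsilon)\ne\emptyset\ \text{ for all }\delta,\varepsilon>0,\qquad \lim_{(\delta,\varepsilon)\to(0,0)}\mu(\Omega_{\lambda,p}(\delta,\varepsilon))=0. \tag{3.2}$$

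*Proof.* By monotonicity, (3.2) says that every $\Omega_n$ is nonempty and that $\inf_n\mu(\Omega_n)=0$.

*Necessity.* We have $\Omega_n\supseteq S\neq\emptyset$. Suppose that $\inf_n\mu(\Omega_n)>2r$ for some $r>0$. Then no $\Omega_n$ is covered by finitely many balls of radius $r$, so we can choose successively

$$x_n\in\Omega_n\setminus\bigcup_{k<n}B(x_k,r).$$

This sequence is approximating by (A). Its terms are more than $r$ apart, so it has no convergent subsequence, a contradiction.

*Sufficiency.* Approximating sequences exist by (A), since every $\Omega_n$ is nonempty. It is therefore enough to show that each of them has a subsequence with limit in $S$. Let $x_n\in\Pi(\lambda_n,p_n,\varepsilon_n)$, where $(\lambda_n,p_n,\varepsilon_n)\to(\lambda,p,0)$.

For each $k$, some $\Omega_m$ is covered by finitely many sets of diameter less than $1/k$. By (B), any infinite set of indices has an infinite subset along which $x_n$ stays in one of these sets. We thus obtain infinite index sets $I_1\supseteq I_2\supseteq\cdots$ with $\operatorname{diam}\{x_n:n\in I_k\}<1/k$. Choose $n_1<n_2<\cdots$ with $n_k\in I_k$. The subsequence $\{x_{n_k}\}$ is Cauchy, so it converges to some $x\in X$. Relabel so that $x_n\to x$.

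Since $x_n\in K(\lambda_n,x_n)$, Lemma 2.1(i) gives $x\in K(\lambda,x)$. Let $y\in K(\lambda,x)$. By Lemma 2.1(ii), there are $y_n\in K(\lambda_n,x_n)$ with $y_n\to y$. As $f$ and $e$ are continuous,

$$C(\lambda_n,x_n)\ni f(p_n,x_n,y_n)+\varepsilon_ne(x_n)\longrightarrow f(p,x,y).$$

Lemma 2.1(i), applied to $C$, gives $f(p,x,y)\in C(\lambda,x)$. Hence $x\in S$. ∎

**Remark 3.1.** Theorem 3.3 contains [7, Theorem 3.4], which also assumes that $\Lambda$ and $P$ are finite dimensional and that $C$ is l.s.c. Completeness of $E$ is assumed in [7] as well, as part of the definition of $\mu$ [7, Definition 2.6].

Our first example shows that completeness cannot be omitted.

**Example 3.1.** Let $E=X=(0,1]$ and $Y=R$, and let $\Lambda$ and $P$ be singletons. Put $K\equiv X$, $C\equiv R^+$, $e\equiv1$ and $f(p,x,y)=-x$. Conditions (i)-(iii) hold. For $\varepsilon>0$, the set $\Omega_{\lambda,p}(\delta,\varepsilon)=(0,\min\{\varepsilon,1\}]$ is nonempty and has Kuratowski measure zero. However, there is no solution.

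The second example shows that Theorem 3.3 covers problems whose approximate solution sets are not closed. So the closedness lemma used in [7] does not extend to infinite dimensional parameters, although the theorem does.

**Example 3.2.** Let $E=X=Y=R$, $\Lambda=\{\lambda\}$ and $P=l^2$. Put $K\equiv X$, $C\equiv R^+$, $e\equiv1$ and

$$f(p,x,y)=-|x-h(p)|,\qquad h(p)=\sum_{k\ge1}\Big(1-\frac1k\Big)p(k)^2.$$

Conditions (i)-(iii) hold, and $\Pi(\lambda,p,\varepsilon)=[h(p)-\varepsilon,h(p)+\varepsilon]$. Since $0\le h(p)\le\|p\|^2$, every approximate solution set is a nonempty bounded subset of $R$, and so has Kuratowski measure zero. By Theorem 3.3, the problem is well-posed in the generalized sense.

For $\delta>0$, the function $h$ maps $B(0,\delta)$ onto $[0,\delta^2)$. Indeed, $h(p)<\|p\|^2$ for $p\ne0$, while $h(tu_k)=(1-1/k)t^2$ for the $k$th unit vector $u_k$. Consequently

$$\Omega_{\lambda,0}(\delta,\varepsilon)=[-\varepsilon,\delta^2+\varepsilon),$$

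which is not closed for any $\delta,\varepsilon>0$.

## 4 Applications

We return to the two special cases considered in [7, Section 4]. Let $X$ and $Y$ be real Banach spaces, $C\subseteq Y$ a closed convex cone, $e\in C$, and $F:X\to2^X$. Take $E=X$ and $K=F$, and let $\Lambda$ and $P$ be singletons. We omit the parameters, so that $\Omega(\delta,\varepsilon)=\Pi(\varepsilon)$. For the two choices of $f$ below, Theorems 3.1 and 3.2 reduce to [7, Theorems 4.1-4.4], and Theorem 3.3 supplies the corresponding metric criteria.

### 4.1 Strong vector quasi-variational inequalities

Let $G$ map $X$ into the space $L(X,Y)$ of bounded linear operators, and take $f(x,y)=\langle Gx,y-x\rangle$. The resulting problem (SVQVIP) has

$$\Pi(\varepsilon)=\{x\in X:x\in F(x),\ \langle Gx,y-x\rangle+\varepsilon e\in C\ \ \forall y\in F(x)\}.$$

If $G$ is continuous in the operator norm, then $f$ is continuous, and Theorem 3.3 gives the following result.

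**Theorem 4.1.** Let $F$ be continuous with closed values, and let $G$ be norm continuous. Then (SVQVIP) is well-posed in the generalized sense exactly when $\Pi(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$ and $\mu(\Pi(\varepsilon))\to0$ as $\varepsilon\to0$.

### 4.2 Strong vector quasi-optimization

Let $\phi:X\to Y$, and take $f(x,y)=\phi(y)-\phi(x)$. The resulting problem (SVQOP) has

$$\Pi(\varepsilon)=\{x\in X:x\in F(x),\ \phi(y)-\phi(x)+\varepsilon e\in C\ \ \forall y\in F(x)\}.$$

Here $f$ is continuous whenever $\phi$ is, so Theorem 3.3 applies again.

**Theorem 4.2.** Let $F$ be continuous with closed values, and let $\phi$ be continuous. Then (SVQOP) is well-posed in the generalized sense exactly when $\Pi(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$ and $\mu(\Pi(\varepsilon))\to0$ as $\varepsilon\to0$.
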